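# Random Sets of Stochastic Matrices with Converging Products: the Limit Law of the SIA-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic matrix is SIA if its powers converge to a rank-one matrix. The SIA-index of a set of stochastic matrices is the length of its shortest SIA product. Chevalier, Gusev, Hendrickx and Jungers observed that this index is usually very small. We determine its limit law for random automata. For $m\ge2$ independent uniformly random $n\times n$ automaton matrices, the index exceeds $k$ with probability $\exp(-(m+m^2+\dots+m^k)/n)+o(1)$, uniformly in $k$ and $m$. In particular, it equals $\log_m n+O(1)$ in probability.

With one parameter changed, the same law holds for sets $\{G_1F,\dots,G_mF\}$ in which only the common factor $F$ is random. Here the $G_a$ are arbitrary automaton matrices that pairwise differ in every row and have column sums at most $n^{o(1)}$. Consequently, any stochastic matrix with bounded column sums and diagonal bounded away from 1, together with one random automaton matrix, forms a set of SIA-index $O(\log n)$ with high probability.

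## 1 Introduction

A stochastic matrix $P$ is called *SIA* when its powers tend to a matrix with equal rows. For a Markov chain, this means that the initial distribution is forgotten. For an averaging system $x(t+1)=Px(t)$, it means that the agents reach agreement. If a controller may choose the matrix at each step from a finite set $\mathcal S$, then any SIA product of matrices from $\mathcal S$ gives a periodic switching law that forces convergence.

Chevalier, Gusev, Hendrickx and Jungers [1] introduced the *SIA-index* $\operatorname{sia}(\mathcal S)$, the length of the shortest such product. We set it to $\infty$ if there is none. They proved that a finite index is at most $(n^3-n)/6$ in dimension $n$, that the index is NP-hard to compute, and that it is attained by a Lyndon word. They also observed that it is usually very small. The present paper determines how small, and explains why.

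The basic case is that of *automaton matrices*, which have a single 1 in each row. An SIA product is then a word with a synchronizing power. Berlinkov [3] proved that random automata are synchronizing with high probability, and Nicaud [4] showed that they have synchronizing words of quasilinear length. Aistleitner et al. [5] proved synchronization with high probability when one letter is a cyclic permutation and the other is random.

The closest earlier result is due to Chapuy and Perarnau [2]. By a second moment argument, they showed that two independent random automaton matrices have, with high probability, an SIA product of length at most $(1+\varepsilon)\log_2 n$. In their terminology, the automaton is a $w$-tree. They deduced synchronizing words of length $O(\sqrt n\log n)$.

**Our contribution.** For $m\ge2$ independent uniformly random automaton matrices, we prove that
$$
\Pr[\operatorname{sia}(\mathcal S)>k]=\exp\Big(-\frac{m+m^2+\dots+m^k}{n}\Big)+o(1)
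$$
uniformly in $k$ and $m$. For example, if $m=2$ and $n$ runs over the powers of two, the index is at most $\log_2n+1$ with probability tending to $1-e^{-4}\approx0.98$.

The law comes from an independence theorem. Any fixed number of distinct Lyndon words of length at most $n^{o(1)}$ give SIA products asymptotically independently, although the products are built from the same matrices. The number of short SIA Lyndon words is therefore asymptotically Poisson.

We prove both statements in a more general model, where the matrices share one random factor and are otherwise arbitrary, subject to conditions (H1) and (H2) below. This gives a logarithmic bound for a fixed stochastic matrix together with one random matrix, under conditions on the column sums and the diagonal of the former. It also gives the exact law in the circular model of [5]. All these results concern random sets, and they do not bound the worst-case index.

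The proof uses the operation in Joyal's proof of Cayley's formula [6], which cuts a path and closes part of it into a cycle. Its use for words, and the resulting scale $k/n$ for one word of length $k$, come from [2]. The difficulty is that changing one entry of a matrix changes every occurrence of that matrix in every product. We apply the operation one entry at a time inside a continuous interpolation. This gives two-sided estimates, with small relative error, for any fixed number of words.

**Paper Organization.** Section 2 defines the model (Subsection 2.1), encodes several products by a single map (Subsection 2.2), and bounds the overlaps between its orbits (Subsection 2.3). Section 3 proves the independence theorem (Subsection 3.1), the limit law (Subsection 3.2), and the consequences for other sets of stochastic matrices (Subsection 3.3).

## 2 Random Sets of Matrices and their Orbits

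We write $[n]=\{1,\dots,n\}$ and take limits as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-C})$ for every constant $C$. Logarithms without a base are natural.

### 2.1 Definition of the Model

The *automaton matrix* of a map $\varphi$ has a 1 in each position $(x,\varphi(x))$ and zeros elsewhere. A square automaton matrix is SIA exactly when its map has a single cycle and this cycle is a fixed point.

**Definition 1 (Random set).** Let $\Sigma$ be an alphabet of $m\ge2$ letters, and let $E$ be a finite set, whose elements we call *slots*. Fix maps $g_a:[n]\to E$, for $a\in\Sigma$, such that

- **(H1)** $g_a(x)\ne g_b(x)$ for all $x\in[n]$ and all $a\ne b$;
- **(H2)** $|g_a^{-1}(e)|\le\Delta$ for all $a$ and $e$, where $\Delta=n^{o(1)}$.

Let $f:E\to[n]$ be uniformly random, let $A_a$ be the automaton matrix of $f\circ g_a$, and put $\mathcal S=\{A_a:a\in\Sigma\}$. All the data, including $m$, may depend on $n$.

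In matrix form, $A_a=G_aF$, where $G_a$ and $F$ are the automaton matrices of $g_a$ and $f$. For a word $w=a_1\cdots a_k$ we write $A_w=A_{a_1}\cdots A_{a_k}$, and we call $w$ SIA if $A_w$ is.

**Definition 2 (Weights).** For a letter $a$ and a word $w=a_1\cdots a_k$, put
$$
c_a=\frac1{n^2}\sum_{e\in E}|g_a^{-1}(e)|^2,\qquad \gamma(w)=c_{a_1}+\dots+c_{a_k},\qquad \bar c=\frac1m\sum_{a\in\Sigma}c_a .
$$

Thus $c_a$ is the probability that two independent uniform states have the same image under $g_a$, and $1/n\le c_a\le\Delta/n$.

**Example 1.** Take $E=[n]\times\Sigma$ and $g_a(x)=(x,a)$. Then the $A_a$ are independent uniformly random automaton matrices, $\gamma(w)=|w|/n$, and $\bar c=1/n$.

A word is *primitive* if it is not a power of a shorter word. It is *Lyndon* if it is primitive and lexicographically smallest among its cyclic shifts. The SIA property is unchanged by cyclic shifts and by taking powers or roots. Hence a finite SIA-index is the length of a shortest SIA Lyndon word [1, Proposition 6].

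### 2.2 From Products to Cycles

Until the end of Subsection 3.1, we fix an integer $r\ge1$ and distinct Lyndon words $w_1,\dots,w_r$. Their lengths are $k_1,\dots,k_r$, and $K=\sum_j k_j$ is at most $n^{o(1)}$. We consider only the letters occurring in these words, of which there are at most $K$. All estimates depend only on $r$ and on the assumed bounds for $K$ and $\Delta$.

A *phase* is a pair $\theta=(j,i)$ with $j\in[r]$ and $i\in\mathbb Z/k_j\mathbb Z$. Its letter $a(\theta)$ is the $i$th letter of $w_j$, and its successor is $\theta^+=(j,i+1)$. We will use the following fact.

**(F)** The periodic letter sequences based at two different phases cannot agree in $K^2$ consecutive positions.

Indeed, the two sequences have a common period of at most $K^2$, so they would agree everywhere. The corresponding cyclic shifts of the Lyndon words would then be equal, and so would the phases.

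**Definition 3 (Nodes).** For $v\in[n]$ and a phase $\theta$, put $\langle v,\theta\rangle=(g_{a(\theta)}(v),\theta)$. Add $r$ new slots $*_1,\dots,*_r$, and extend $f$ to them by independent uniform values. The *nodes* are the pairs $\langle v,\theta\rangle$ and the *sources* $s_j=(*_j,(j,0))$. We define a map on nodes by
$$
\Phi(e,\theta)=\langle f(e),\theta^+\rangle .
$$
A *copy* of a node is a different node with the same slot. A *base node* is a node of some phase $(j,0)$ that is not a source. The *winding* $\ell(C)$ of a cycle $C$ of $\Phi$ is the number of its base nodes.

Apart from the sources, there are at most $n$ nodes of each phase. Let $\alpha$ send a state $x$ to $\langle x,(j,1)\rangle$. Let $\beta$ send a node $u$ of phase $(j,1)$ to the value of $f$ at the slot of $\Phi^{k_j-1}(u)$. Then $\beta\circ\alpha$ is the map of $A_{w_j}$, and $\alpha\circ\beta$ is $\Phi^{k_j}$ on that phase. These two maps have the same numbers of cycles of each length. Therefore *$w_j$ is SIA if and only if $\Phi$ has exactly one cycle on the phases of $w_j$, and its winding is 1.*

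**Definition 4 (Switch).** Let $u=(e,(j,0))$ be a base node. The *switch at $u$* exchanges the values $f(e)$ and $f(*_j)$. We denote the resulting maps by $f'$ and $\Phi'$.

For fixed $u$, the switch is an involution and preserves the law of $f$. Let $\Phi^*$ be obtained from $\Phi$ by exchanging only the images of $u$ and $s_j$. Then $\Phi'=\Phi^*$ except at the copies $(e,\theta)$ of $u$, where
$$
\Phi'(e,\theta)=\langle f(*_j),\theta^+\rangle. \tag{1}
$$

### 2.3 Overlaps between Orbits

Let $\theta_1,\dots,\theta_p$ be phases. Let $x_1,\dots,x_p$ be independent uniform states, independent of $f|_E$. We follow the forward orbits of the nodes $\langle x_i,\theta_i\rangle$ one after another, and keep a list of states called *entries*:

- On starting the $i$th orbit, we append $x_i$.
- On reaching a node whose slot $e$ has not been visited, we reveal $f(e)$ and append it.
- On reaching a node that has already been visited, we leave the orbit.

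Given the past, each new entry is uniform in $[n]$. Every visited slot has the form $g_a(v)$ for an entry $v$.

Two states $v,v'$ are *linked* if $g_a(v)=g_b(v')$ for some letters $a,b$. They are *close* if they are linked to a common state. Linked states are close, and by (H2) each state is close to at most $K^4\Delta^2$ states. An entry is *exceptional* if it is close to an earlier entry. Thus
$$
\Pr[\text{the $i$th entry is exceptional}\mid\text{the past}]\le iK^4\Delta^2/n. \tag{2}
$$
Just after appending an entry $v$, we move to a slot $g_a(v)$. If $v$ is not exceptional, this slot is new.

The first lemma adapts a standard argument for words in random permutations [7, 8].

**Lemma 1 (Short orbits).** Fix $p$, and let $S\ge1$. The probability that each of the $p$ orbits has at most $S$ nodes is at most $(S^2n^{-1+o(1)})^p$. The probability that, in addition, their union contains a node and one of its copies is at most $(S^2n^{-1+o(1)})^{p+1}$.

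*Proof.* On the first event, the list has at most $L=p(S+1)$ entries. By (2), at least $q$ of the first $L$ entries are exceptional with probability at most $(L^2K^4\Delta^2/n)^q$. The last entry of each orbit is exceptional, since otherwise it would lead to a new slot and hence to another entry. This proves the first bound.

For the second, it suffices to show that no visited node has a visited copy when exactly $p$ entries are exceptional. In that case, only the last entry of each orbit is exceptional. Every visited slot is therefore discovered immediately after a non-exceptional entry, which we call its parent. Distinct slots have distinct parents.

Suppose that $g_a(v)$ and $g_b(v)$ are both visited, for some state $v$ and letters $a\ne b$. These slots are distinct by (H1). Their parents are both linked to $v$, so the later parent is exceptional, a contradiction. Hence, for each visited slot $e$, at most one letter $a$ makes $g_a(f(e))$ a visited slot.

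Now let $(e,\theta)$ and $(e,\theta')$ be visited nodes. Their images are visited, so these images have the same letter and the same slot. By induction, the two nodes read the same letters forever. By (F), $\theta=\theta'$. ∎

**Lemma 2 (Long orbits).** There is $B=n^{o(1)}$ such that, except with negligible probability, both of the following hold:

(a) in the union of any two orbits, at most $B$ nodes have a copy in that union;

(b) at most $B$ cycles have winding greater than $2B$.

*Proof.* (a) Sources have no copies. It therefore suffices to obtain a negligible failure probability for the procedure above with $p=2$, and then to multiply by $(nK)^2$.

Put $T=K\lceil\sqrt n\log n\rceil$. Once an orbit has visited $T$ nodes, it has visited at least $\sqrt n\log n$ nodes of each phase of its word. Each further revealed value then ends the orbit with probability at least $\log n/\sqrt n$. So the orbit reveals more than $2T$ values with probability at most $e^{-\log^2n}$. Except with negligible probability, the list thus has at most $L=4T+2$ entries.

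Put $\mu=L^2K^4\Delta^2/n$, so that $\log^2n\le\mu\le n^{o(1)}$. By (2) and the Chernoff bound, except with negligible probability at most $2\mu$ entries are exceptional. Call a slot *special* if it equals $g_a(v)$ for an exceptional entry $v$. At most $2\mu K^2$ nodes then have a special slot.

Each visited node is first reached from an entry, its *origin*. This is either a starting entry $x_i$ or the entry revealed at the slot of the preceding node. Let $u$ and $u'$ be visited copies of each other.

- If their origins are different entries, these entries are linked. The later one is exceptional, so the common slot of $u$ and $u'$ is special.
- If they have the same origin, it is not a starting entry, since a starting entry is the origin of at most one node. The preceding nodes are then copies of each other. Moreover, $u$ and $u'$ have the same letter, by (H1).

Repeat this argument backwards. By (F), we reach a special slot in fewer than $K^2$ steps. Hence at most $B_1=2\mu K^4$ visited nodes have a visited copy.

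(b) Let $\mathcal G$ be the event that (a) holds with $B_1$, and let $N(f)$ count the cycles of winding greater than $2B_1$. On $\mathcal G$, such a cycle of winding $\ell$ has at least $\ell/2$ base nodes $u$ with no copy on the cycle. Give each such pair $(f,u)$ mass $1/\ell$. The total mass for $f$ is at least $N(f)/2$.

Switch at $u$, and let $(j,0)$ be its phase. The other nodes of the cycle keep their images, so $u=(\Phi')^{\ell k_j}(s_j)$. Thus $(f',j,\ell)$ determines $(f,u)$. At most $K$ cycles meet the slot of $u$, so $N(f')\ge N(f)-K$. Summing over $j\le r$ and $\ell\le n$ gives
$$
\frac i2\Pr[N\ge i,\ \mathcal G]\le r(1+\log n)\Pr[N\ge i-K].
$$
For $i\ge4r(1+\log n)$, it follows that
$$
\Pr[N\ge i]\le\Pr[\mathcal G^c]+\tfrac12\Pr[N\ge i-K].
$$
Iterating $\lceil\log^2n\rceil$ times shows that $N$ exceeds $B_2=4r(1+\log n)+K\lceil\log^2n\rceil$ with negligible probability. Take $B=\max(B_1,B_2)$. ∎

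## 3 The SIA-index

### 3.1 Independence of Lyndon Words

**Theorem 1.** For every fixed $r\ge1$ there is $\delta>0$ with the following property. For the random set of Definition 1, and uniformly over distinct Lyndon words $w_1,\dots,w_r$ of length at most $n^{o(1)}$,
$$
\Pr[w_1,\dots,w_r\text{ are all SIA}]=\big(1+O(n^{-\delta})\big)\prod_{j=1}^r\gamma(w_j).
$$

*Proof.* Put
$$
\eta=\frac1{2(2r+3)(2r+6)},\qquad D=n^\eta,\qquad\tau=D^{-(2r+3)},\qquad t_1=\log^2n .
$$

Call $f$ *rooted* if the orbit of every source ends in a cycle of winding 1. These $r$ cycles are the *roots*, and all other cycles are *free*. The *tail* of $s_j$ consists of the nodes strictly between $s_j$ and its root. Let $h$ be the total number of base nodes on the tails.

For $t\ge0$, define
$$
\psi_t(\ell)=\begin{cases}1-e^{-\ell t}&\text{if }\ell>D,\\ \max(0,\ e^{-\ell\tau}-e^{-\ell t})&\text{if }\ell\le D,\end{cases}
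\qquad
W_t=e^{-th}\prod_{C\text{ free}}\psi_t(\ell(C)),
$$
with $W_t=0$ if $f$ is not rooted. Let $Z(t)=\mathbb E\,W_t$. Since $\psi_0=0$, the probability in the theorem is $Z(0)$. We will show that $Z$ is almost constant, and then compute $Z(t_1)$.

A *pair* $(f,u)$ consists of a rooted $f$ and a base node $u$ lying on a tail (a *tail pair*) or on a free cycle (a *cycle pair*). The *size* of a tail pair is $h$. The size of a cycle pair is $h+\ell$, where $\ell$ is the winding of the cycle through $u$. The *mass* of a pair is
$$
e^{-t\cdot\text{size}}\prod_{C\text{ free},\ u\notin C}\psi_t(\ell(C)).
$$
Each $f$ belongs to at most $rn$ pairs, each of mass at most 1.

The function $Z$ is continuous, and differentiation gives
$$
Z'(t)=Z_+(t)-Z_-(t)\qquad(t\ne\tau).
$$
Here $Z_-(t)=\mathbb E[hW_t]$ is the expected total mass of the tail pairs. Likewise, $Z_+(t)$ is the expected total mass of the cycle pairs, restricted to $\ell>D$ when $t<\tau$.

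If $u$ is the $\ell$th base node of a tail, then $\Phi^*$ closes the part of that tail up to $u$ into a cycle of winding $\ell$. If $u$ is on a free cycle, then $\Phi^*$ opens that cycle and places it at the start of the corresponding tail. No other tail or cycle changes. In the absence of copies, the switch would therefore be a mass-preserving bijection between tail pairs and cycle pairs. The next two claims bound the effect of the copies.

*Claim 1: $Z(0)=(1+O(n^{-\eta+o(1)}))\,Z(\tau)$, up to a negligible error.*

Let $0<t<\tau$. At negligible cost, we discard the pairs in which $f$ fails the conclusions of Lemma 2. In any remaining pair that contributes to $Z_+$ or $Z_-$, all free cycles have winding greater than $D$. Since $D\ge2B$ for large $n$, there are at most $B$ free cycles.

Let $R$ be the union of the free cycles and of the orbits of the nodes $\langle f(*_i),\theta\rangle$, over all $i$ and $\theta$. It contains all tails and all cycles, and it is a union of at most $B+rK$ orbits. By Lemma 2(a), each tail and each cycle has at most
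$$
B'=B(B+rK)=n^{o(1)}
$$
nodes with a copy in $R$.

Suppose that $u$ has no copy in $R$. Then $\Phi'$ agrees with $\Phi^*$ on $R$ and on the sources, and it maps $R$ into itself. By (1), it also maps every copy of $u$ into $R$. A cycle of $\Phi'$ outside $R$ would therefore contain neither $u$ nor a copy of $u$. It would be a cycle of $\Phi$ outside $R$, which is impossible. So $\Phi'$ has exactly the tails and cycles of $\Phi^*$, and $(f',u)$ is a pair of the other kind with the same mass.

Apply this injection to tail pairs. We omit the nodes with a copy in $R$ and the first $\lfloor D\rfloor$ base nodes of each tail. For each $f$, this omits at most $r(D+B')$ pairs, each of mass $W_t$. Hence
$$
Z_-\le Z_++r(D+B')Z+\varepsilon,
$$
where $\varepsilon$ denotes a negligible quantity independent of $t$.

Now apply it to cycle pairs. All base nodes of a cycle give the same mass, and at most a fraction $B'/D$ of them have a copy in $R$. Hence
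$$
(1-B'/D)\,Z_+\le Z_-+\varepsilon .
$$

Finally, $h\le rn$ and $W_t\le e^{-th}$ imply
$$
Z_-\le\min(rn,\ t^{-1}\log^2n)\,Z+\varepsilon .
$$
For large $n$, these three inequalities give $|Z'|\le\rho Z+\varepsilon$, where
$$
\rho(t)=2rD+\frac{2B'}{D}\min(rn,\ t^{-1}\log^2n).
$$
Since
$$
\int_0^\tau\rho(t)\,dt\le2rD\tau+O(B'D^{-1}\log^3n)\le n^{-\eta+o(1)},
$$
Grönwall's inequality, applied in both directions, proves the claim.

*Claim 2: $|Z(\tau)-Z(t_1)|\le n^{-r-1/2+o(1)}$.*

Let $\tau<t\le t_1$, and put $H=\tau^{-1}\log^2n$. Pairs of size greater than $H$ have negligible mass. In the mass of any pair, the factors from cycles of winding greater than $H$ have product at least $1-rn\,e^{-\log^2n}$. We may therefore ignore these pairs and these factors.

Call a pair of size at most $H$ *clean* if no copy of $u$ lies on the orbit of a source or on a cycle of winding at most $H$. If $(f,u)$ is clean, then $\Phi'=\Phi^*$ on those orbits and cycles. So $(f',u)$ is a pair of the other kind with the same size. Moreover, every free cycle of $\Phi$ that has winding at most $H$ and avoids $u$ is a free cycle of $\Phi'$. If $(f',u)$ is also clean, the converse holds by symmetry, and the two masses cancel. It follows that
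$$
|Z'(t)|\le2M+\varepsilon,
$$
where $M$ is the expected number of pairs of size at most $H$ that are not clean.

For such a pair, write $u=\langle x,\theta\rangle$, and let $\langle x',\theta'\rangle$ be an offending copy. Consider the orbits of these two nodes and of the $r$ nodes $\Phi(s_j)=\langle f(*_j),(j,1)\rangle$. Each has at most $S=K(H+2)$ nodes, and their union contains a node and its copy. Sum over $x,\theta,x',\theta'$ and apply Lemma 1 with $p=r+2$. By the choice of $\eta$,
$$
M\le(nK)^2\big(S^2n^{-1+o(1)}\big)^{r+3}\le n^{-r-1/2+o(1)}.
$$
Integrating over $[\tau,t_1]$ proves the claim.

*Claim 3: $|Z(t_1)-\prod_j\gamma(w_j)|\le n^{-r-\eta+o(1)}$.*

Let $\mathcal A$ be the event that $f$ is rooted and $h=0$. Let $X$ count the base nodes on free cycles of winding at most $D$. Up to a negligible error, $W_{t_1}=\mathbf 1_{\mathcal A}\,e^{-\tau X}$. The first bound of Lemma 1, with $p=r+1$ and $S=2KD$, gives
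$$
\tau\,\mathbb E[\mathbf 1_{\mathcal A}X]\le\tau\, rn\big(D^2n^{-1+o(1)}\big)^{r+1}\le n^{-r-\eta+o(1)}.
$$
It remains to compute $\Pr[\mathcal A]$.

The event $\mathcal A$ says that $f$ is rooted and each tail has some number $d_j\in\{0,\dots,k_j-1\}$ of nodes. By Lemma 1 with $p=r$ and $S=2K$, we may require all nodes on the source orbits to have distinct slots. This costs at most $n^{-r-1+o(1)}$.

Fix $d_1,\dots,d_r$. The orbit of $s_j$ is determined by the values $v_0,\dots,v_{d_j+k_j}$ of $f$ at its successive slots, starting with $v_0=f(*_j)$. It closes as required exactly when
$$
g_a(v_{d_j+k_j})=g_a(v_{d_j}),\qquad\text{where }a=a(j,d_j+1). \tag{3}
$$
A choice of all these values that produces distinct slots has probability $n^{-q}$, where $q$ is the number of values. The required probability is thus the probability that independent uniform values satisfy the $r$ conditions (3) and produce distinct slots.

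The conditions (3) are independent, with probabilities $c_{a(j,d_j+1)}$. Given them, the slots of the non-source nodes are independent, and each takes any particular value with probability at most $\Delta^2/n$. They are therefore distinct with probability $1-O(K^2\Delta^2/n)$. Since $\sum_{d=0}^{k_j-1}c_{a(j,d+1)}=\gamma(w_j)$, summing over $d_1,\dots,d_r$ proves the claim.

Finally, $\prod_j\gamma(w_j)\ge n^{-r}$, so the three claims prove the theorem with $\delta=\eta/2$. ∎

### 3.2 The Limit Law

**Proposition 1.** In the model of Definition 1, let $\mathcal L$ be a set of Lyndon words of length at most $n^{o(1)}$. Let $\mu=\sum_{w\in\mathcal L}\gamma(w)$, and let $N$ count the SIA words in $\mathcal L$.

(i) If $\mu\to\lambda<\infty$, then $N$ converges in law to a Poisson variable of mean $\lambda$.

(ii) If $\mu\to\infty$, then $N/\mu\to1$ in probability.

*Proof.* Let $\gamma_*=\max_{w\in\mathcal L}\gamma(w)$, which tends to zero. The sum of $\prod_j\gamma(w_j)$ over ordered $r$-tuples of distinct words is $\mu^r+O(\gamma_*\mu^{r-1})$. By Theorem 1,
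$$
\mathbb E[N(N-1)\cdots(N-r+1)]=(1+o(1))\big(\mu^r+O(\gamma_*\mu^{r-1})\big).
$$
The method of moments gives (i). The cases $r=1,2$ and Chebyshev's inequality give (ii). ∎

**Theorem 2.** Let $\mathcal S$ be the random set of Definition 1. Then
$$
\sup_{k\ge1}\Big|\Pr[\operatorname{sia}(\mathcal S)>k]-\exp\big(-\bar c\,(m+m^2+\dots+m^k)\big)\Big|\longrightarrow0 .
$$
In particular, $\operatorname{sia}(\mathcal S)=\log_m(1/\bar c)+O(1)$ in probability.

Moreover, suppose that $k\le n^{o(1)}$ and $\bar c\,m^k\to\infty$. Then the fraction of words of length $k$ that are SIA is $(1+o(1))\,k\bar c$ in probability.

*Proof.* Let $\pi_i$ be the number of primitive words of length $i$, so that $0\le m^i-\pi_i\le2m^{i/2}$. Every primitive word arises in exactly one way as a cyclic shift of a Lyndon word. By symmetry, each letter begins the same number of primitive words of length $i$. Hence
$$
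\sum_{w\text{ Lyndon},\ |w|=i}\gamma(w)=\bar c\,\pi_i. \tag{4}
$$
Put $\lambda_k=\bar c\,(m+\dots+m^k)$, and let $\mu_k$ be the total weight of the Lyndon words of length at most $k$. By (4),
$$
0\le\lambda_k-\mu_k\le7\bar c\,m^{k/2}\le7\sqrt{\bar c\,\lambda_k}.
$$

To prove uniform convergence, it suffices to consider subsequences and choices $k=k(n)$ along which $\lambda_k\to\lambda\in[0,\infty]$. The event $\operatorname{sia}(\mathcal S)>k$ says that no Lyndon word of length at most $k$ is SIA.

If $\lambda<\infty$, then $k=O(\log n)$, because $\bar c\ge1/n$. Also $\mu_k\to\lambda$, because $\bar c\to0$. Proposition 1(i) gives the limit $e^{-\lambda}$.

If $\lambda=\infty$, replace $k$ by $\min(k,\lceil2\log_2n\rceil)$. This can only increase the probability, and we still have $\mu_k\to\infty$. Proposition 1(ii) gives the limit 0.

For the last assertion, (4) and Proposition 1(ii) give $(1+o(1))\,\bar c\,m^k$ SIA Lyndon words of length $k$. Each has $k$ distinct cyclic shifts. By Theorem 1 and (4), the expected number of non-primitive SIA words of length $k$ is
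$$
O\Big(\sum_{i\le k/2}i\,\bar c\,m^i\Big)=o(k\bar c\,m^k).
$$
Markov's inequality completes the proof. ∎

Applied to Example 1, Theorem 2 is the law stated in the introduction.

It also shows that the index is typically easy to compute, despite its NP-hardness. Testing all Lyndon words of length at most $k$, as in the experiments of [1], takes $O(nm^k)$ operations. For fixed $m$ and any $\omega\to\infty$, this search finds $\operatorname{sia}(\mathcal S)$ within $\omega n^2$ operations with probability tending to 1.

### 3.3 Other Sets of Stochastic Matrices

A stochastic matrix is SIA if and only if one of its powers has a positive column [1, Proposition 1]. Enlarging the supports of the matrices in a set therefore cannot increase its SIA-index.

**Corollary 1.** Let $\mathcal S$ consist of $m\ge2$ random $n\times n$ stochastic matrices. Suppose that their $mn$ rows are independent, and that the law of each row is invariant under permutations of the columns. Then, uniformly in $k$,
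$$
\Pr[\operatorname{sia}(\mathcal S)>k]\le\exp\big(-(m+\dots+m^k)/n\big)+o(1).
$$

*Proof.* Select one positive entry of each row uniformly at random. The selected positions form $m$ independent uniformly random automaton matrices. Apply Theorem 2 to them. ∎

**Corollary 2.** Let $F$ be a uniformly random $n\times n$ automaton matrix, and let $P$ be a deterministic $n\times n$ stochastic matrix.

(i) Suppose that, for some $\Gamma=n^{o(1)}$, the column sums of $P$ are at most $\Gamma$ and its diagonal entries are at most $1-1/\Gamma$. Then, for any $\omega\to\infty$, with probability tending to 1,
$$
\operatorname{sia}(\{P,F\})\le2\log_2n+\omega .
$$

(ii) If $P$ is the matrix of a cyclic permutation of $[n]$, then, uniformly in $k$,
$$
\Pr[\operatorname{sia}(\{P,F\})>k]=\exp(-2^k/n)+o(1).
$$

*Proof.* (i) Delete the diagonal of $P$ and rescale each row to have sum 1. The column sums are then at most $\Gamma^2$. By the integrality theorem for flows, there is a map $g:[n]\to[n]$ with fibres of size at most $\lceil\Gamma^2\rceil$ such that $g(x)\ne x$ and $P_{x,g(x)}>0$ for all $x$.

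The identity and $g$ satisfy (H1) and (H2) with $E=[n]$. The resulting random set is $\{F,GF\}$, where $G$ is the automaton matrix of $g$. Since
$$
\operatorname{sia}(\{P,F\})\le\operatorname{sia}(\{G,F\})\le2\operatorname{sia}(\{F,GF\})
$$
and $\bar c\ge1/n$, the bound follows from Theorem 2.

(ii) The matrices $P^iF$, for $0\le i<n$, form a random set as in Definition 1, with every $c_a=1/n$. As in the proof of Theorem 2, we may assume that $k\le\lceil2\log_2n\rceil$.

No power of $P$ is SIA. Any other primitive cyclic word over $\{P,F\}$ of length at most $k$ can be cut after each occurrence of $F$. This gives a primitive cyclic word in the letters $P^iF$, whose weight is the number of occurrences of $F$ divided by $n$. Distinct cyclic words remain distinct.

Half of the primitive binary words of each length begin with $F$. Counting as in (4), the total weight is therefore $2^k/n+O(2^{k/2}/n)$. Proposition 1 now gives the result as in the proof of Theorem 2. ∎

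Some condition on the diagonal is necessary in (i). For $P=I$, the set has an SIA product only if $F$ is SIA, which has probability $1/n$.

## Conclusion

We determined the limit law of the SIA-index of random automaton matrices. Distinct short Lyndon words behave as independent trials, and the index is the first length at which one of them succeeds. Under (H1) and (H2), a single random factor is enough for this behaviour, and the deterministic factors affect the law only through $\bar c$.

Two questions remain open. The first is whether the bound on the column sums can be removed from Corollary 2(i). Heavy columns should help convergence, but they create overlaps that Lemmas 1 and 2 do not control. The second concerns sparse doubly stochastic matrices, such as random permutation matrices in which a few rows have been averaged. For permutations every node lies on a cycle, so switching one entry also alters the cycles through its copies, and a different argument will be needed.

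## References

[1] P.-Y. Chevalier, V. V. Gusev, J. M. Hendrickx and R. M. Jungers. Sets of stochastic matrices with converging products: bounds and complexity. arXiv:1712.02614, 2017.

[2] G. Chapuy and G. Perarnau. Short synchronizing words for random automata. In *Proc. SODA*, 2023. arXiv:2207.14108.

[3] M. V. Berlinkov. On the probability of being synchronizable. In *Proc. CALDAM*, 2016.

[4] C. Nicaud. Fast synchronization of random automata. In *Proc. APPROX/RANDOM*, 2016. arXiv:1404.6962.

[5] C. Aistleitner, D. D'Angeli, A. Gutierrez, E. Rodaro and A. Rosenmann. Circular automata synchronize with high probability. *Journal of Combinatorial Theory, Series A*, 178, 2021.

[6] A. Joyal. Une théorie combinatoire des séries formelles. *Advances in Mathematics*, 42:1–82, 1981.

[7] A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. In *Proc. FOCS*, 1987.

[8] A. Nica. On the number of cycles of given length of a free word in several random permutations. *Random Structures & Algorithms*, 5:703–730, 1994.
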